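# Computing enclosures in time nearly quadratic in the smallest certificate, for a fixed number of objectives and with a constant loss in width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The width of an enclosure of the nondominated set of a multi-objective optimization problem is certified by finitely many update points. For a given problem and initial enclosure, let $k(\varepsilon)$ be the least number of update points that certify width $\varepsilon$. With $m$ objectives, algorithms that maintain the local upper bounds of attainable points can need time of order $k(\varepsilon)^{\lfloor m/2\rfloor-1}$.

We present an algorithm whose exponent does not depend on $m$. For fixed $m$ and $\eta\in(0,1]$, it computes update points that certify width $\varepsilon$, from any warm start. Up to polylogarithmic factors, it needs $O(k)$ single-objective subproblems and $O(k^{2+\eta})$ operations per pair of initial bounds. Here $k=k(\varepsilon/C)+1$ and $C=2^{O(m^2/\eta)}$.

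We also prove two conditional lower bounds. Under the exponential time hypothesis, no exponent independent of $m$ is possible with $C\le m^{\alpha}$, $\alpha<1/4$. Under the 3-uniform hyperclique hypothesis, no exponent below $4/3$ is possible for all $m$, however $C$ depends on $m$.

**Key Words:** multi-objective optimization, enclosure, local upper bounds, warm start strategies, output-sensitive complexity

**Mathematics subject classifications (MSC 2020):** 90C29, 90C60, 68Q25, 68Q27

## 1 Introduction

A multi-objective optimization problem usually has infinitely many nondominated points, so algorithms have to approximate them. We consider

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S, \tag{MOP}$$

where $S$ is a nonempty compact subset of a Euclidean space and $f\colon S\to\mathbb R^m$ is continuous. An enclosure covers the nondominated set by boxes, and its width bounds the shortest edge of each box [9].

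The algorithm AdEnA of Eichfelder and Warnow [11], which improves on BAMOP [10], reduces the width of an arbitrary initial enclosure to a tolerance $\varepsilon$. It repeatedly selects a box $[l,u]$ and solves

$$\min_{x,t}\ t\quad\text{s.t.}\quad f(x)\le l+t(u-l),\quad x\in S. \tag{SUP(l,u)}$$

Each solution yields two update points, which refine the local lower and local upper bound sets.

The cost of this approach has two parts: solving the subproblems and finding the next box. The second part is already identified as a bottleneck in [11, Section 5]. A set of $k$ points can have order $k^{\lfloor m/2\rfloor}$ local upper bounds [15, 16]. Faster update procedures such as [6] cannot avoid this size. Recent treatments of enclosures use the same bound sets [21, 22], and the same exponent appears in an output-sensitive algorithm for Pareto sums [12].

We ask whether the entire effort can be tied to the difficulty of the instance, with an exponent that does not grow with $m$. As the measure of difficulty we take the least number $k(\varepsilon)$ of update points that certify width $\varepsilon$ from the given warm start. A method that gains two update points per subproblem needs at least $k(\varepsilon)/2$ subproblems, even if it chooses them with full knowledge of the problem. We prove the following results.

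* Fix $m$ and $q\in\mathbb N$, and let $k=k(\varepsilon/2^{mq+3})+1$. Up to polylogarithmic factors, width $\varepsilon$ can be certified with $O(k)$ inexactly solved subproblems and $O(k^{2+m/q})$ operations per pair of initial bounds (Theorem 4.4).
* The loss in width must grow with $m$. Under the exponential time hypothesis, a loss of $m^\alpha$ cannot be combined with an exponent $O(m^\beta)$ if $4\alpha+3\beta<1$ (Theorem 5.2).
* Under the 3-uniform hyperclique hypothesis, no loss depending only on $m$ allows an exponent below $4/3$ for all $m$ (Theorem 5.3).

The closest earlier work is the joint generation of the minimal feasible and maximal infeasible points of a monotone property [13]. On a grid, it needs a number of oracle calls nearly linear in the number of these points, see also [8], and it runs in quasi-polynomial time [4]. It concerns an exact description of a discretized problem, in which features far below the tolerance can still count. Our benchmark is the smallest certificate, and its points may lie anywhere.

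Small approximate Pareto sets are studied in [7, 19, 20]. There the number of attainable points is minimized, and the generic algorithm of [7] for arbitrary $m$ starts by querying a full grid. We know of no earlier running time bound in terms of $k$ with an exponent independent of $m$.

We use two known tools: the dyadic decomposition behind range trees [3], and worst-case optimal joins from database theory [1, 18]. The main step is to show that, while a wide box remains, an unresolved location can be found in a list of nearly quadratic length. This list is computed without any local bounds.

Section 2 fixes the notation and describes the width in terms of update points. Section 3 constructs the list. Section 4 presents and analyzes the algorithm, and Section 5 contains the lower bounds.

## 2 Notations and Definitions

Inequalities, minima, maxima and rounding of vectors are componentwise. We write $[m]=\{1,\dots,m\}$ and denote the all-ones vector by $e$. The vector $(c,y_{-i})$ arises from $y$ by replacing its $i$-th component with $c$. For $Y\subseteq\mathbb R^m$ we put $Y^\uparrow=Y+\mathbb R^m_+$ and $Y^\downarrow=Y-\mathbb R^m_+$.

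The nondominated set $\mathcal N$ consists of the minimal elements of $f(S)$. We set $P=f(S)^\uparrow$. Thus $y\in\operatorname{int}P$ if and only if $a<y$ for some $a\in P$.

**Definition 2.1** ([9, 11]) *Let $L,U\subseteq\mathbb R^m$ be finite with $\mathcal N\subseteq\mathcal A(L,U):=L^\uparrow\cap U^\downarrow$. Then $\mathcal A(L,U)$ is an enclosure. Its width is the maximum of $\min_i(u_i-l_i)$ over all $l\in L$, $u\in U$ with $l\le u$.*

Throughout, an initial enclosure $B=\mathcal A(L',U')$ with $\mathcal N\subseteq\operatorname{int}B$ is given, as in [11, Assumption 4.3]. We denote by $\Delta$ the longest edge of the smallest box containing $B$.

**Definition 2.2** *An update pair consists of finite sets $N^1\subseteq P$ and $N^2\subseteq\mathbb R^m\setminus\operatorname{int}P$. Its local upper bounds $U(N^1)$ are the maximal elements of*
$$\{v\in U'^{\,\downarrow}\mid \text{no }a\in N^1\text{ satisfies }a<v\}.$$
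*Its local lower bounds $L(N^2)$ are the minimal elements of*
$$\{v\in L'^{\,\uparrow}\mid \text{no }d\in N^2\text{ satisfies }v<d\}.$$
*The width of the pair is the width of $\mathcal A(L(N^2),U(N^1))$.*

These are the bound sets produced by the update procedures in [11]. Both displayed sets contain $\mathcal N$, so we do obtain an enclosure.

We write $(y,\lambda)$ for the segment from $y$ to $y+\lambda e$, and call $\lambda\ge0$ its length. The segment is *free* for $(N^1,N^2)$ if both endpoints lie in $B$, no $d\in N^2$ satisfies $y<d$, and no $a\in N^1$ satisfies $a<y+\lambda e$.

**Lemma 2.3** *The width of an update pair is the largest length of a free segment.*

*Proof.* By Definition 2.2, $(y,\lambda)$ is free exactly if $l\le y$ and $y+\lambda e\le u$ for some $l\in L(N^2)$, $u\in U(N^1)$. For given $l\le u$, the largest such $\lambda$ is $\min_i(u_i-l_i)$. □

**Definition 2.4** *For $\varepsilon>0$, the certificate size $k(\varepsilon)$ is the minimum of $|N^1|+|N^2|$ over all update pairs of width at most $\varepsilon$.*

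This number is finite, since one can split a sufficiently fine grid in $B$ according to membership in $P$. By Lemma 2.3, it does not increase when $B$ is replaced by a smaller initial enclosure.

The next example adapts the classical product construction for local upper bounds. It shows that the bound sets can be much larger than the smallest certificate.

**Example 2.5** Let $m\ge4$, $h=\lfloor m/2\rfloor-1$, $n\ge2$ and $0<\delta\le1$. For $j\in[h]$, $t\in[n]$ and $r=(j-1)n+t$, define $a^r$ by
$$(a^r_1,a^r_2)=(3r,-3r),\qquad (a^r_{2j+1},a^r_{2j+2})=\tfrac{\delta}{n}(t,\,n+1-t),$$
with all other components zero. Let $f(S)$ consist of these points. Let $B=[z,Z]$ with $z=(0,-3hn-3,-3,\dots,-3)$ and $Z=(3hn+3,0,3,\dots,3)$.

Take $N^1=f(S)$. Let $N^2$ consist of the points $(3r+3,-3r,3,\dots,3)$ for $0\le r\le hn$ and $(0,Z_{-i})$ for $i\ge3$. A free segment of positive length starts above $(3r,-3r,0,\dots,0)$ for some $r\in[hn]$, so its length is at most $\delta$. Hence $k(\delta)\le2hn+m$.

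If $N^1\subseteq f(S)$ misses a point $a^r$, then $(a^r,2)$ is free. So every update pair with $N^1\subseteq f(S)$ and width at most $1$ has $N^1=f(S)$. Choose $t_1,\dots,t_h\in[n-1]$, and replace components $2j+1,2j+2$ of $Z$ by $\frac\delta n(t_j+1,\,n+1-t_j)$ for all $j$. Each such point is a local upper bound. With tolerance $1$, AdEnA therefore stores at least $(n-1)^{\lfloor m/2\rfloor-1}$ bounds, although $k(\delta)=O(n)$ and $\delta$ can be arbitrarily small.

For this reason our algorithm returns the update pair itself. For a single initial box, small explicit bound sets can be read off from it.

**Lemma 2.6** *Let $B=[z,Z]$ and let $(N^1,N^2)$ be an update pair of width at most $\varepsilon$. Then*
$$L=\{\max(a-\varepsilon e,z)\mid a\in N^1\}\cup\{(Z_i-\varepsilon,z_{-i})\mid i\in[m]\},$$
$$U=\{\min(d+\varepsilon e,Z)\mid d\in N^2\}\cup\{(z_i+\varepsilon,Z_{-i})\mid i\in[m]\}$$
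*define an enclosure of width at most $2\varepsilon$.*

*Proof.* Let $y\in\mathcal N$. If $y_i\ge Z_i-\varepsilon$ for some $i$, then $y\in L^\uparrow$. Otherwise, for all $\lambda>\varepsilon$ close to $\varepsilon$, the segment $(y,\lambda)$ lies in $B$ and is not free. Since $y\in P$, no $d\in N^2$ satisfies $y<d$. So $a<y+\lambda e$ for some $a\in N^1$. As $N^1$ is finite, $a-\varepsilon e\le y$ for some $a\in N^1$, and again $y\in L^\uparrow$.

The same argument for $(y-\lambda e,\lambda)$ gives $y\in U^\downarrow$, because no $a\in P$ satisfies $a<y$.

Any $a\in N^1$ and $d\in N^2$ satisfy $d_i\le a_i$ for some $i$. The box formed from them has $i$-th edge at most $2\varepsilon$. The same holds for every box involving $(Z_i-\varepsilon,z_{-i})$ or $(z_i+\varepsilon,Z_{-i})$. □

In Sections 3 and 4, constants in $O(\cdot)$ may depend on $m$ and on a parameter $q\in\mathbb N$. The notation $\tilde O(\cdot)$ also hides a power of $\log(2+\Delta/\varepsilon)$ that depends only on $m$. Arithmetic operations, rounding and comparisons have unit cost.

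## 3 Critical points

A local upper bound may need $m$ different update points to determine its components. We show that points which are blocked both from above and from below are far fewer.

Let $p\ge2$ be an integer and $Q=\{0,\dots,p^q\}$. The *depth* of $c\in Q$ is the least $j\ge0$ such that $p^{q-j}$ divides $c$. If $j\ge1$, we denote by $c^-<c<c^+$ the two neighboring multiples of $p^{q-j+1}$. Both have smaller depth than $c$. The depth of $\nu\in Q^m$ is the sum of the depths of its components, and is at most $mq$.

We call a pair of sets $(A,D)$ *separated* if no $a\in A$ and $d\in D$ satisfy $a\le d$.

**Definition 3.1** *A point $\nu\in Q^m$ is critical for $(A,D)$ if*
$$(\nu_i^+,\nu_{-i})\in A^\uparrow\quad\text{and}\quad(\nu_i^-,\nu_{-i})\in D^\downarrow$$
*for every $i$ such that $\nu_i$ has positive depth.*

We need the following special case of the results of Atserias, Grohe and Marx [1] and of Ngo, Porat, Ré and Rudra [18].

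**Lemma 3.2** *Let $J_1,\dots,J_r$ be nonempty subsets of a finite set $I$, and let $R_j\subseteq\mathbb Z^{J_j}$ with $|R_j|\le K$, where $K\ge2$. Suppose there are weights $\omega_j\ge0$ with $\sum_j\omega_j\le2$ and $\sum_{j:\,i\in J_j}\omega_j\ge1$ for all $i\in I$. Then the join*
$$\{c\in\mathbb Z^I\mid c|_{J_j}\in R_j\text{ for all }j\}$$
*has at most $K^2$ elements. For fixed $|I|$ and $r$, it can be listed with $O(K^2\log K)$ operations.*

The minimax step in the next proof is the familiar argument that a tournament has a fractional dominating set of weight at most two.

**Theorem 3.3** *Let $A,D\subseteq Q^m$ be separated and let $K=|A|+|D|+2$. A list of $O(K^2p^m)$ points of $Q^m$ containing all critical points can be computed with $O(K^2p^m\log K)$ operations.*

*Proof.* We treat each of the $(q+1)^m$ vectors $(j_1,\dots,j_m)$ of component depths separately. Put $I=\{i\mid j_i\ge1\}$. If $I=\emptyset$, we list all $2^m$ points of depth zero.

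Otherwise, let $\ell_i=p^{q-j_i+1}$ for $i\in I$. For $a\in A$, $d\in D$ and a point $\nu$ with the given depths, define vectors in $\mathbb Z^I$ by
$$\hat a_i=\lceil a_i/\ell_i\rceil-1,\qquad \hat d_i=\lfloor d_i/\ell_i\rfloor,\qquad c_i=\nu_i^-/\ell_i.$$
At most $p^m$ points $\nu$ share the same $c$. It therefore suffices to list $O(K^2)$ vectors that include the vectors $c$ of all critical points.

Let $\nu$ be critical. For each $i\in I$ choose $a^i\in A$ and $d^i\in D$ with
$$a^i\le(\nu_i^+,\nu_{-i}),\qquad d^i\ge(\nu_i^-,\nu_{-i}).$$
Let $i,j\in I$. By separation, $d^j_r<a^i_r$ for some $r$. For $r\notin\{i,j\}$ we have $a^i_r\le\nu_r\le d^j_r$. Hence $r\in\{i,j\}$ and
$$\nu_r^-\le d^j_r<a^i_r\le\nu_r^+.$$
This gives $\hat a^i_r=\hat d^j_r=c_r$. In particular,
$$\hat a^i_j=c_j\quad\text{or}\quad\hat d^j_i=c_i\qquad\text{for all }i,j\in I. \tag{3.1}$$

For a matrix $M\in\{0,1\}^{I\times I}$, consider the following sets, omitting those with an empty index set:

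* for each row $i$, the projection of $\{\hat a\mid a\in A\}$ onto $\{j\mid M_{ij}=1\}$;
* for each column $j$, the projection of $\{\hat d\mid d\in D\}$ onto $\{i\mid M_{ij}=0\}$.

Let $T_M$ be their join. If we set $M_{ij}=1$ exactly when $\hat a^i_j=c_j$, then $c\in T_M$ by (3.1).

It remains to list $T_M$ for an arbitrary $M$. By the minimax theorem, one of two cases occurs. Either a probability vector $\omega$ satisfies $\sum_i\omega_iM_{ij}\ge\frac12$ for all $j$, or a probability vector $\omega$ satisfies $\sum_j\omega_j(1-M_{ij})\ge\frac12$ for all $i$. Put the weights $2\omega$ on the rows in the first case and on the columns in the second. Then Lemma 3.2 applies to $T_M$. There are at most $2^{m^2}$ matrices, which proves the claim. □

## 4 Sparse Enclosure Algorithm (SpEnA)

We first describe the algorithm and then prove its correctness and complexity bounds. Fix $q\in\mathbb N$ and put
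$$W=2^{mq+1},\qquad C=4W=2^{mq+3}.$$
We scale all objectives by a common factor so that $\varepsilon=2W$, and hence $\varepsilon/C=\frac12$. After a translation, $B\subseteq[0,R-1]^m$ for some $R=2^\rho$ with $1\le\rho=O(\log(2+\Delta/\varepsilon))$. Let $G=\{0,\dots,R-1\}^m$.

**Tests.** The algorithm maintains sets $A,D\subseteq G$ and $N^1\subseteq f(S)$, which are initially empty. To *test* $v\in G$, it does nothing if $v\in A^\uparrow\cup D^\downarrow$. Otherwise, it computes a feasible point $(\bar x,\bar t)$ of $(\mathrm{SUP}(v,v+e))$ whose value is within $1$ of the optimum. If $\bar t\le1$, it adds $v$ to $A$ and $f(\bar x)$ to $N^1$. If $\bar t>1$, the optimum is positive, and it adds $v$ to $D$. Thus, at all times,
$$A+e\subseteq(N^1)^\uparrow\subseteq P,\qquad D\cap P=\emptyset,\qquad (A,D)\text{ is separated}. \tag{4.1}$$
After its test, $v$ lies in $A^\uparrow\cup D^\downarrow$. By (4.1), it lies in $A^\uparrow$ if $v\in P$, and in $D^\downarrow$ if $v+e\notin P$.

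A segment $(y,\lambda)$ with endpoints in $G$ is *open* if $y\notin D^\downarrow$ and $y+\lambda e\notin A^\uparrow$. Subsegments of an open segment with endpoints in $G$ are open. A segment that is not open never becomes open again.

**Refinement.** An *upper rounding* of $v\in G$ is a point of $G$ with components $2^{j_i}\lceil v_i/2^{j_i}\rceil$, where $j_1,\dots,j_m\in\{0,\dots,\rho\}$. *Lower roundings* are defined with $\lfloor\cdot\rfloor$. There are at most $(\rho+1)^m$ of each kind. The procedure Refine$(y)$ tests all upper roundings of $y$ and all lower roundings of $y+2e$.

**Search grids.** A *dyadic interval* is a set $\{c2^j,\dots,(c+1)2^j-1\}\subseteq\{0,\dots,R-1\}$ with integers $c,j\ge0$. Consider the dyadic intervals that are singletons or contain no $i$-th component of a point of $A\cup D$. We call the maximal ones *$i$-atoms*.

The $i$-atoms partition $\{0,\dots,R-1\}$. They are the leaves of a binary tree with at most $\rho|A\cup D|$ inner nodes, so there are at most $\rho|A\cup D|+1$ of them. As $A$ and $D$ grow, the $i$-atom containing a given integer can only shrink, and it does so at most $\rho$ times.

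Let $l,u\in G$ with $l+We\le u$, and let $T_i$ be the set of least elements of the $i$-atoms. Put
$$X_i=\big(\{l_i\}\cup T_i\cup(T_i-W)\big)\cap[l_i,\,u_i-W]. \tag{4.2}$$
Choose the least $p\ge2$ with $p^q\ge\max_i|X_i|$. Let $\xi\colon Q^m\to X_1\times\dots\times X_m$ act on each component by a nondecreasing surjection $Q\to X_i$.

For $\gamma\in\{0,\dots,W\}$ we define sets $A_\gamma,D_\gamma\subseteq Q^m$. For each $a\in A$, the set $A_\gamma$ receives the least $\nu$ with $\xi(\nu)+\gamma e\ge a$, if there is one. For each $d\in D$, the set $D_\gamma$ receives the greatest $\nu$ with $\xi(\nu)+\gamma e\le d$, if there is one. For $\nu\in Q^m$ we then have
$$\nu\in A_\gamma^\uparrow\iff\xi(\nu)+\gamma e\in A^\uparrow,\qquad \nu\in D_\gamma^\downarrow\iff\xi(\nu)+\gamma e\in D^\downarrow. \tag{4.3}$$
In particular, $(A_\gamma,D_\gamma)$ is separated.

**Algorithm 1** Sparse Enclosure Algorithm (SpEnA)

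```
Input:  tolerance ε, initial bound sets L', U', parameter q
Output: update pair (N¹, N²)

 1  A = D = N¹ = ∅
 2  for (l', u') ∈ L' × U' such that l = ⌈l'⌉, u = ⌊u'⌋ satisfy l + We ≤ u do
 3      repeat 2mρ + 1 times                                      (a phase)
 4          Compute X_1, ..., X_m from (4.2) and the map ξ
 5          for b = 0, ..., mq do                                 (a round)
 6              Let Y be the union of the lists from Theorem 3.3
                for (A_γ, D_γ), γ = 0, ..., W
 7              for ν ∈ Y and α = 0, ..., W − 2 do
 8                  if (ξ(ν) + αe, 2) is open then Refine(ξ(ν) + αe)
 9  return N¹ and N² = D
```

The map $\xi$ stays fixed during a phase, whereas $Y$ is recomputed in each round. The algorithm does not need to know the certificate size. We begin its analysis with the standard property of dyadic roundings.

**Lemma 4.1** *For $v,v'\in G$, we have $v\le v'$ if and only if some upper rounding of $v$ is a lower rounding of $v'$.*

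*Proof.* The condition is clearly sufficient. Suppose $v\le v'$. For each $i$, choose the largest $j_i\le\rho$ such that $[v_i,v_i']$ contains a multiple of $2^{j_i}$. This multiple is unique, by maximality if $j_i<\rho$ and by $v_i'<R$ if $j_i=\rho$. It therefore equals both $2^{j_i}\lceil v_i/2^{j_i}\rceil$ and $2^{j_i}\lfloor v'_i/2^{j_i}\rfloor$. □

This allows us to charge each refinement to a smallest certificate.

**Lemma 4.2** *After a call of Refine$(y)$ in line 8, the segment $(y,2)$ is not open. There are at most $k(\varepsilon/C)(\rho+1)^m$ such calls.*

*Proof.* Fix a smallest update pair $(N^1_*,N^2_*)$ of width at most $\varepsilon/C=\frac12$. The segment $(y+e,1)$ lies in $B$, and by Lemma 2.3 it is not free for this pair. There are two cases.

First, suppose $a<y+2e$ for some $a\in N^1_*$. Then $\tilde a=\max(\lceil a\rceil,0)$ lies in $G$ and $\tilde a\le y+2e$. By Lemma 4.1, the call tests an upper rounding $v$ of $\tilde a$ with $v\le y+2e$. Before the call, $v\notin A^\uparrow$, because $(y,2)$ is open. Afterwards $v\in A^\uparrow$, because $v\in P$.

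Second, suppose $y+e<d$ for some $d\in N^2_*$. Then $\tilde d=\min(\lceil d\rceil-2e,(R-1)e)$ lies in $G$ and $y\le\tilde d$. The call tests a lower rounding $v$ of $\tilde d$ with $v\ge y$. Since $v+e<d$, we have $v+e\notin P$. Hence $v\notin D^\downarrow$ before the call and $v\in D^\downarrow$ afterwards.

In both cases, $(y,2)$ ceases to be open. We charge the call to $(a,v)$ or $(d,v)$. No pair is charged twice, and each certificate point occurs in at most $(\rho+1)^m$ pairs. □

The next lemma is the core of the correctness proof. Passing from a point to a neighbor of smaller depth costs at most half the length of an open segment, unless the point is critical.

**Lemma 4.3** *At the end of a phase, no segment $(y,W)$ with $y\in X_1\times\dots\times X_m$ is open.*

*Proof.* We prove the following claim by induction on $b$.

> After round $b$, no segment $(\xi(\nu)+\alpha e,\,2^{b+1})$ is open, where $\nu\in Q^m$ has depth at most $b$ and $\alpha\in\{0,\dots,W-2^{b+1}\}$.

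For $b=mq$ this is the assertion of the lemma.

Suppose such a segment is open after round $b$. Then it was open at the start of that round. It suffices to show that $\nu\in Y$, since line 8 and Lemma 4.2 then ensure that the subsegment $(\xi(\nu)+\alpha e,2)$ is no longer open, a contradiction.

For $b=0$, the point $\nu$ has depth zero and is critical by definition.

Let $b\ge1$ and put $\gamma=\alpha+2^b$. All sets below are taken at the start of round $b$. Let $\nu_i$ have positive depth, and put
$$\nu'=(\nu_i^+,\nu_{-i}),\qquad \nu''=(\nu_i^-,\nu_{-i}).$$
Both points have depth at most $b-1$. By induction, neither of the segments
$$(\xi(\nu')+\alpha e,\,2^b),\qquad(\xi(\nu'')+\gamma e,\,2^b)$$
is open.

The lower endpoint of the first segment lies above $\xi(\nu)+\alpha e$, so it is not in $D^\downarrow$. Hence its upper endpoint $\xi(\nu')+\gamma e$ is in $A^\uparrow$.

The upper endpoint of the second segment lies below $\xi(\nu)+(\alpha+2^{b+1})e$, so it is not in $A^\uparrow$. Hence its lower endpoint $\xi(\nu'')+\gamma e$ is in $D^\downarrow$.

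By (4.3), $\nu$ is critical for $(A_\gamma,D_\gamma)$. Thus $\nu\in Y$. □

**Theorem 4.4** *Fix $m,q\in\mathbb N$ and let $C=2^{mq+3}$. For every problem (MOP), initial enclosure $\mathcal A(L',U')$ and $\varepsilon>0$, Algorithm 1 returns an update pair of width at most $\varepsilon$ with $N^1\subseteq f(S)$. With $k=k(\varepsilon/C)+1$, the following holds.*

*(i) The algorithm solves $\tilde O(k)$ subproblems and returns $\tilde O(k)$ points. An absolute accuracy of $\varepsilon/C$, in the units of the objectives, suffices for the subproblems.*

*(ii) Apart from the subproblems, it performs $\tilde O(|L'|\,|U'|\,k^{2+m/q})$ operations.*

*(iii) If the initial enclosure is a single box, explicit bound sets of size $\tilde O(k)$ and width at most $2\varepsilon$ are obtained within the same bounds.*

*Proof.* We first show that, after the phases for a pair $(l,u)$, no segment $(y,W)$ with integral $y$ and $l\le y\le u-We$ is open. Fix such a point $y$. Consider the $2m$ atoms containing $y_i$ and $y_i+W$, $i\in[m]$. Together they change at most $2m\rho$ times, so there is a phase during which none of them changes.

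In that phase, let $\tilde y_i$ be the largest element of $X_i$ not exceeding $y_i$. By (4.2), $\tilde y_i$ and $y_i$ lie in the same $i$-atom, and so do $\tilde y_i+W$ and $y_i+W$. This is still true at the end of the phase. Integers in the same $i$-atom compare in the same way with the $i$-th component of every point of $A\cup D$. By Lemma 4.3, $(\tilde y,W)$ is not open at that time. Hence neither is $(y,W)$.

By (4.1), the output is an update pair. Suppose it has a free segment $(y,\lambda)$ with $\lambda>W+2$. Choose $l'\in L'$ and $u'\in U'$ with $l'\le y$ and $y+\lambda e\le u'$. The point $\bar y=\lfloor y\rfloor+e$ satisfies
$$y<\bar y\le y+e,\qquad \lceil l'\rceil\le\bar y\le\lfloor u'\rfloor-We.$$
If $\bar y\le d$ for some $d\in D$, then $y<d$, which is excluded. If $\bar y+We\in A^\uparrow$, then (4.1) gives $a\in N^1$ with $a\le y+(W+2)e<y+\lambda e$, which is also excluded. So $(\bar y,W)$ is open, a contradiction. The width is therefore at most $W+2\le2W=\varepsilon$.

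By Lemma 4.2, there are at most $2k(\rho+1)^{2m}$ tests. This proves (i) and shows that $K=|A|+|D|+2=\tilde O(k)$ throughout. Also $\log K=O(\rho)$, since $A,D\subseteq G$.

For (ii), store the upper roundings of all points of $A$ and the lower roundings of all points of $D$ in two balanced search trees. By Lemma 4.1, insertions and membership queries for $A^\uparrow$ and $D^\downarrow$ take $\tilde O(1)$ operations. All refinements together thus take $\tilde O(k)$ operations.

Since $|X_i|=O(\rho K)$, we have $p^m=\tilde O(k^{m/q})$. The sets $X_i$, $A_\gamma$ and $D_\gamma$ are computed with $\tilde O(k)$ operations. By Theorem 3.3, a round takes $\tilde O(k^{2+m/q})$ operations. There are $O(|L'||U'|\rho)$ rounds, which proves (ii).

Finally, (iii) follows from Lemma 2.6. □

The choice $q=\lceil m/\eta\rceil$ gives an exponent of at most $2+\eta$. If a problem satisfies $k(\varepsilon/2)=O(k(\varepsilon))$ as $\varepsilon\to0$, then the loss $C$ affects only the constants, and the bounds hold with $k(\varepsilon)$ itself.

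## 5 Lower bounds

Theorem 4.4 has a loss that depends on $m$ and an exponent larger than one. We show that both are necessary under standard complexity hypotheses.

We consider deterministic algorithms that are given $m$, a single initial box and $\varepsilon$, and return an update pair of width at most $\varepsilon$. They access the problem through exact solutions of $(\mathrm{SUP}(l,u))$ for arbitrary $l<u$. Time is measured on a word RAM with rational data, and each subproblem counts as one step. An algorithm has *loss* $C(m)$ and *exponent* $c(m)$ if, for some computable function $F$, it takes at most
$$F(m)\,\big(k(\varepsilon/C(m))+1\big)^{c(m)}\,\log^{F(m)}(2+\Delta/\varepsilon)$$
steps.

Both reductions use the following instances. Let $Y=\{0,\dots,n-1\}^{m-1}$ with $n\ge2$, and let $h\colon Y\to\{0,\dots,H\}$ be nondecreasing, where $H\ge1$. Let $Y^-,Y^+\subseteq Y$ contain the least and the greatest element of $Y$, respectively. Put
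$$h^-(y)=\max\{h(y')\mid y'\in Y^-,\ y'\le y\},\qquad h^+(y)=\min\{h(y')\mid y'\in Y^+,\ y'\ge y\}.$$
Then $h^-\le h\le h^+$. We let $f$ be the identity on
$$S=\{(Hy,-h(y))\mid y\in Y^-\}, \tag{5.1}$$
and take $B=[z,Z]$ with $z=(-1,\dots,-1,-H-1)$ and $Z=(Hn,\dots,Hn,1)$.

We write $d_{-m}$ for the first $m-1$ components of $d\in\mathbb R^m$. If $d_{-m}>0$, let $y(d)$ be the greatest $y\in Y$ with $Hy<d_{-m}$. Statements involving $y(d)$ refer only to such $d$.

**Lemma 5.1** *The instance (5.1) has the following properties.*

*(i) If $\delta>0$ and $h^+-h^-\le\delta$ on $Y$, then $k(\delta)\le|Y^-|+|Y^+|+m$.*

*(ii) If $d\notin\operatorname{int}P$, then $d_m\le-h^-(y(d))$.*

*(iii) If $h^-(y^*)=0$ and $(N^1,N^2)$ is an update pair of width at most $\varepsilon\le H/2$, then some $d\in N^2$ satisfies $y(d)\ge y^*$ and $d_m>-2\varepsilon$.*

*Proof.* (i) Take $N^1=S$ and
$$N^2=\{(H(y+e),-h(y))\mid y\in Y^+\}\cup\{(0,Z_{-i})\mid i<m\}.$$
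This is an update pair because $h$ is nondecreasing. Let $(v,\lambda)$ be free with $\lambda>0$. Then $v<Z$ and $v_{-m}\ge0$, so $y=\lfloor v_{-m}/H\rfloor\in Y$. The points of $N^2$ force $v_m\ge-h^+(y)$, and those of $N^1$ force $v_m+\lambda\le-h^-(y)$. Hence $\lambda\le\delta$.

(ii) Otherwise, a point of $Y^-$ attaining $h^-(y(d))$ would give a point of $S$ strictly below $d$.

(iii) Let $v=(Hy^*,-2\varepsilon)$. The segment $(v,2\varepsilon)$ lies in $B$ and is not free. A point of $P$ strictly below its upper endpoint would yield $y'\in Y^-$ with $y'\le y^*$ and $h(y')>0$. There is no such $y'$. So $v<d$ for some $d\in N^2$. □

From now on $m=2\mu+1$, and the components of $y\in Y$ are grouped into $\mu$ *blocks* of two. Block $b$ represents the set of integers
$$I_b(y)=\{v\in\mathbb Z\mid n-1-y_{2b}\le v\le y_{2b-1}\},$$
which grows with $y$. The block is *empty*, a *singleton* or *wide* if this set has no, one or at least two elements. The least state $(0,0)$ is empty, and the greatest state $(n-1,n-1)$ is wide.

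Under the exponential time hypothesis (ETH) [14], there is no computable $F$ for which a $\kappa$-clique in an $N$-vertex graph can be detected in time $F(\kappa)N^{o(\kappa)}$ [5]. In our reduction, a few blocks bound the value of $h$ closely at every point unless the graph has a clique. Separations between certificate measures of a similar flavor are known in query complexity [2].

**Theorem 5.2** *Assume ETH, and let $\alpha,\beta\ge0$ satisfy $4\alpha+3\beta<1$. Then no algorithm has loss $m^\alpha$ and exponent $O(m^\beta)$. In particular, an exponent independent of $m$ is impossible with loss $m^\alpha$, $\alpha<1/4$.*

*Proof.* Choose rational $\alpha'>\alpha$ and $\beta'>\beta$ with $4\alpha'+3\beta'=1$. For a large integer $r$, put
$$\theta=\lceil r^{\beta'}\rceil,\qquad \omega=\lceil r^{\alpha'}\rceil,\qquad \Lambda=\lceil10\ln r\rceil,$$
$$\delta=\omega\Lambda,\qquad H=\omega^2\Lambda,\qquad g=\theta H,\qquad\kappa=\theta g,\qquad\mu=2g\kappa.$$
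Then $m=r^{1+o(1)}$. Consecutive values of $\kappa$ have bounded ratio. By adding vertices adjacent to all others, it therefore suffices to detect cliques of these sizes.

*Partitions.* Divide the blocks into $\kappa$ groups of $2g$ blocks. We call an unordered pair of groups a *constraint*. To each constraint we assign a partition of all $\mu$ blocks into $\theta$ parts. A constraint is *unbalanced* for a set $T$ of blocks if one of its parts contains fewer than $|T|/\theta-\delta$ blocks of $T$. The partitions can be chosen such that

(a) every part has at most $4g^2$ blocks, and

(b) for every $T$ with $|T|\le g$, fewer than $g$ constraints are unbalanced.

To see this, assign the blocks to parts uniformly and independently for all constraints. A part has expected size $2g^2$. By Chernoff's bound, (a) fails with probability at most $\kappa^2\theta\exp(-2g^2/3)$.

For fixed $T$ with $|T|\le g$, we have $|T|/\theta\le H$. So a constraint is unbalanced with probability at most $\theta\exp(-\delta^2/(2H))\le\theta r^{-5}$. Thus (b) fails with probability at most $((\mu+1)\kappa^2\theta r^{-5})^g$. Both failure bounds tend to zero. Suitable partitions can be found by exhaustive search in time depending only on $\kappa$.

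*The function $h$.* Let the graph have $N$ vertices. Choose a prime $n$ with $\max(2g,N^{1/g})\le n\le8gN^{1/g}$. Assign to the vertices distinct polynomials of degree less than $g$ over $\mathbb F_n$. Encode each vertex by the values of its polynomial at $2g$ fixed points. Any $g$ symbols of this Reed–Solomon codeword determine the vertex.

A vertex *fits* a group at $y$ if each of its symbols lies in the set $I_b(y)$ of the corresponding block. A constraint *holds* at $y$ if there are adjacent vertices that fit its two groups. For a constraint $\tau$, let $w_\tau(y)$ be the least number of wide blocks in one of its parts. Define
$$h(y)=\min\big(\{H\}\cup\{w_\tau(y)\mid\tau\text{ fails at }y\}\big).$$
This function is nondecreasing.

Let $Y^-$ consist of the points in which at most $5g^2$ blocks differ from the least state. Define $Y^+$ in the same way with the greatest state. Both sets have at most $2^\mu n^{10g^2}\le F_1(\kappa)N^{10g}$ elements, for a computable $F_1$.

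We have $h^+=h$. This is clear where $h(y)=H$. Otherwise, choose a failing constraint and one of its parts that attain $h(y)$. Keep the blocks of this part and of the two groups, and give all other blocks the greatest state. By (a), at most $4g^2+4g\le5g^2$ blocks are kept, and the value of $h$ does not increase.

*If there is no $\kappa$-clique, then $h^-\ge h-\delta$.* Let $y\in Y$. Let $T$ be the set of all wide blocks if there are fewer than $g$, and a set of $g$ wide blocks otherwise. We claim that
$$h(y)\le|T|/\theta. \tag{5.2}$$
For $|T|=g$, the right side is $H$. For $|T|<g$, at most one vertex fits each group. As there is no clique, some constraint $\tau$ fails, and $w_\tau(y)\le|T|/\theta$. This proves (5.2).

Now keep the following blocks of $y$:

* the blocks of $T$;
* the two groups of each constraint that is unbalanced for $T$;
* for each unbalanced constraint that fails at $y$, exactly $h(y)$ wide blocks from each of its parts.

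Give all other blocks the least state, and call the result $y'$. By (b), at most $g+(g-1)(4g+g)\le5g^2$ blocks are kept. So $y'\in Y^-$ and $y'\le y$.

Let $\tau$ fail at $y'$. If $\tau$ is unbalanced, then it also fails at $y$, and $w_\tau(y')\ge h(y)$. Otherwise, $w_\tau(y')\ge|T|/\theta-\delta\ge h(y)-\delta$ by (5.2). Hence $h(y')\ge h(y)-\delta$.

*If there is a $\kappa$-clique,* let $y^*$ encode it by singletons. All constraints hold, so $h(y^*)=H$. Since $5g^2<\mu$, every $y'\in Y^-$ with $y'\le y^*$ has an empty block, and hence a failing constraint. It has no wide block. Thus $h^-(y^*)=0$.

*The decision.* Put $\varepsilon=\lceil m^\alpha\rceil\delta$. For large $r$ we have $2\varepsilon\le H-\delta$. Run the assumed algorithm on (5.1), solving each subproblem by scanning $S$. Stop it when it exceeds its time bound for the certificate size $|Y^-|+|Y^+|+m$. Report a clique if it is stopped, or if some $d\in N^2$ satisfies
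$$h(y(d))=H\quad\text{and}\quad d_m>-2\varepsilon.$$

If there is no clique, the algorithm is not stopped, by Lemma 5.1(i). Moreover, $h(y(d))=H$ implies $d_m\le-H+\delta\le-2\varepsilon$, by Lemma 5.1(ii). If there is a clique and the algorithm is not stopped, Lemma 5.1(iii) provides the required $d$. So the answer is correct in both cases.

The total time is $F_2(\kappa)N^{O(gm^\beta)}$ for a computable $F_2$. Since $gm^\beta=\kappa m^\beta/\theta=o(\kappa)$, this contradicts ETH. □

A hyperclique in a 3-uniform hypergraph is a set of vertices all of whose triples are edges. The 3-uniform hyperclique hypothesis [17] states that, for every fixed $\mu>3$ and $\eta>0$, a hyperclique of size $\mu$ among $n$ vertices cannot be detected in time $O(n^{\mu-\eta})$.

**Theorem 5.3** *Under the 3-uniform hyperclique hypothesis, no algorithm has a constant exponent $c<4/3$, whatever its loss $C(m)$.*

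*Proof.* We may assume $c\ge1$. Fix a multiple $\mu$ of $4$ such that $\sigma=3\mu/4+9$ satisfies $c\sigma<\mu-1$. Identify the vertices with $0,\dots,n-1$, and divide the blocks into four groups of equal size.

A *defect* of $y$ is an empty block, or a triple of singletons whose values do not form an edge. Let $h(y)=1$ if some group contains a wide block and no defect lies entirely outside that group. Let $h(y)=0$ otherwise. This function is nondecreasing, and $H=1$.

Let $Y^-$ consist of the points in which at most $\sigma$ blocks differ from the least state, each with component sum $n-1$ or $n$. Let $Y^+$ consist of the points in which at most $\sigma$ blocks differ from the greatest state, each with component sum $n-2$ or $n-1$. Both sets have $O(n^\sigma)$ elements.

We have $h^-=h$. Indeed, suppose a group witnesses $h(y)=1$. Keep one of its wide blocks and all blocks outside it, shrinking the kept wide blocks to two elements. Give the remaining blocks the least state. The result lies in $Y^-$, is below $y$, and has value $1$.

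Suppose there is no hyperclique. We show that $h^+=h$. Let $h(y)=0$. Then $y$ has a defect, since otherwise all blocks would be singletons encoding a hyperclique. This defect lies entirely outside some group $E$.

Keep all blocks outside $E$. For each of the other three groups, also keep one defect entirely outside that group, if there is one. At most $\sigma$ blocks are kept. Raise the kept empty blocks to component sum $n-2$. Give all wide blocks and all blocks not kept the greatest state. The result lies in $Y^+$ and is above $y$. Each group still has a defect outside it or contains no wide block, so the value is $0$. By Lemma 5.1(i), $k(\delta)=O(n^\sigma)$ for every $\delta>0$, with a constant independent of $\delta$.

Run the algorithm with $\varepsilon=\frac12$, and report a hyperclique if it exceeds the corresponding time bound. Suppose that it finishes and that $y^*$ encodes a hyperclique by singletons. Then $h(y^*)=0$. By Lemma 5.1(ii) and (iii), some $d\in N^2$ has $y(d)\ge y^*$ and $h(y(d))=0$. Every point above $y^*$ other than $y^*$ has a wide block and no defect. Hence $y(d)=y^*$, and it suffices to inspect the points $y(d)$, $d\in N^2$.

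It remains to simulate the subproblems. We store $S$ in a range tree [3], which finds a point of $S$ below a given vector, if there is one, in polylogarithmic time. At the optimum of $(\mathrm{SUP}(l,u))$, some component of $l+t(u-l)$ equals the corresponding integer component of a point of $S$. So $m$ binary searches solve the subproblem. The total time is $n^{c\sigma}\log^{O(1)}n=O(n^{\mu-1})$, contrary to the hypothesis. □

## 6 Conclusions

For a fixed number of objectives, the exponent $\lfloor m/2\rfloor$ of local bound sets is not inherent in computing an enclosure. Up to polylogarithmic factors, SpEnA needs linearly many subproblems and nearly quadratic time per pair of initial bounds. Both are measured against the smallest certificate for a width that is smaller by a factor depending only on $m$ and the chosen exponent. The result needs no convexity and allows arbitrary warm starts and inexact solvers. Under ETH, the loss cannot be replaced by an absolute constant while the exponent stays independent of $m$.

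These are complexity results. The constants are very large, and we make no claim that SpEnA is faster than AdEnA in practice.

Two gaps remain under the stated hypotheses. The least loss that permits an exponent independent of $m$ lies between $m^{1/4-o(1)}$ and $2^{O(m^2)}$. The infimum of the achievable exponents lies between $4/3$ and $2$.
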